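# The probability of a unique fixed point in deep multi-layered Gaussian systems of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ipsen–Forrester model, a composition of $D$ independent homogeneous and isotropic Gaussian maps, and ask for the probability that it has exactly one fixed point. We let $D\to\infty$ with bounded widths, gains bounded away from zero and infinity, and kernels from a finite family of smooth, decaying, completely monotone functions. Up to $o(1)$, the answer is the probability that a product of Ginibre matrices has norm below one. This is an explicit error function, which depends neither on the kernels nor on the order of the layers. For identically distributed layers, uniqueness survives beyond the gain at which the Kac–Rice mean starts to grow exponentially. At the true critical gain the fixed point is unique with probability tending to $1/2$, and otherwise there are $\exp(D^{1/2+o(1)})$ fixed points. Above it there are typically exponentially many, but exponentially fewer than the mean.

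## 1 Introduction

May's theory [15] judges the stability of a complex system by a random matrix, which stands for the Jacobian at a given equilibrium. A non-linear system can have many equilibria, so a non-linear theory must first say how many. The usual tool is the Kac–Rice formula for their mean number [8, 18]. The point where this mean starts to grow exponentially is read as the boundary between a phase with one equilibrium and a phase with many.

Ipsen and Forrester [10] carried this programme over to layered systems

$$x(t+1)=F(x(t)),\qquad F=f_D\circ\cdots\circ f_1, \tag{1.1}$$

built from independent homogeneous and isotropic Gaussian maps. They showed that the number $\mathcal N$ of fixed points satisfies

$$\mathbb E\,\mathcal N=\mathbb E\,|\det(I-J_D\cdots J_1)|, \tag{1.2}$$

where the $J_d$ are independent Ginibre matrices, and they analysed this for large width at fixed depth.

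Here we ask for the *probability* that a layered system has only one fixed point. For deep systems of bounded width, under the assumptions on gains and kernels in Section 2, we prove

$$\mathbb P(\mathcal N=1)=\mathbb P\big(\|J_D\cdots J_1\|<1\big)+o(1). \tag{1.3}$$

The same matrix product thus governs both quantities, but (1.2) and (1.3) place the transition at different points.

Typical and mean counts have been compared before at large width. For a single layer, the replica calculation of Lacroix-A-Chez-Toine, Le Doussal and Ros [12] finds that the mean locates the transition correctly. Berlyand et al. [2] give a sufficient condition for a unique fixed point in wide random autoencoders.

At fixed width, the closest work concerns deep Gaussian processes. Improving on Dunlop et al. [6], Kozdoba and Mannor [11] found the sharp threshold for two given inputs to merge under identically distributed layers with a squared-exponential kernel. It is the value $\sigma_c$ below, which also appears for neural networks in [3]. Their theorems concern finitely many given inputs, away from the threshold. Uniqueness concerns all inputs at once, and (1.3) covers both the critical window and non-identical layers.

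Section 2 defines the model and states the results. Section 3 develops the matrix estimates and a second-moment bound, and derives the exponential growth rates. Section 4 lists open problems. The main theorem is proved in Appendix A.

## 2 The model and main results

We number the layers in the order in which they act. Thus $f_d:\mathbb R^{N_{d-1}}\to\mathbb R^{N_d}$, with $N_D=N_0$. The layers are independent centred Gaussian fields with

$$\mathbb E\,f_{d,i}(x)f_{d,j}(y)=\delta_{ij}\,\sigma_d^2\,\kappa_d\big(|x-y|^2/2\big).$$

Call a kernel *admissible* if

$$\kappa(r)=\int e^{-rt}\,\nu(dt),\qquad \int t\,\nu(dt)=1,\qquad \int t^3\,\nu(dt)<\infty$$

for a finite measure $\nu$ on $(0,\infty)$, and $\kappa$ decays at least like a negative power of $r$. By Schoenberg's theorem, a kernel that is usable in every dimension must be such a mixture of exponentials. The first moment normalises the gain $\sigma_d$, and the third gives $C^2$ sample paths. An example is $\kappa(r)=e^{-r}$.

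**Standing assumptions.** The widths satisfy $N_d\le N_+$, the gains lie in a fixed compact subset of $(0,\infty)$, and the kernels lie in a fixed finite set of admissible kernels. The architecture is otherwise arbitrary and may change with $D$. All constants and $o(1)$ terms are uniform over such architectures. "With high probability" means with probability $1-o(1)$ as $D\to\infty$.

At any point $x$, the value $f_d(x)$ and the Jacobian $\nabla f_d(x)$ are independent. The value has a centred Gaussian law $\gamma_d$ that does not depend on $x$. The Jacobian is distributed as an $N_d\times N_{d-1}$ matrix $J_d$ with i.i.d. $N(0,\sigma_d^2)$ entries. We write $\chi_k$ for the length of a standard Gaussian vector in $\mathbb R^k$, $\psi$ for the digamma function, and $\Phi$ for the standard normal distribution function.

**Theorem 2.1.** *Under the standing assumptions,*

$$\mathbb P(\mathcal N=1)=\mathbb P\big(\|J_D\cdots J_1\|<1\big)+o(1)=\Phi\big(-M/\sqrt V\big)+o(1),$$

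*where*

$$M=\sum_{d=1}^D\Big(\log\sigma_d+\tfrac12\log2+\tfrac12\psi(N_d/2)\Big),\qquad V=\frac14\sum_{d=1}^D\psi'(N_d/2).$$

*Moreover, for each $\varepsilon\in(0,\frac12)$, with high probability one of the following holds.*

1. *There is exactly one fixed point, and it attracts every orbit of (1.1).*
2. *There are at least $\exp(D^{1/2-\varepsilon})$ fixed points, and at every fixed point $\nabla F$ has an eigenvalue of modulus greater than one.*

The formula contains no kernel and is symmetric in the layers. For example, a system with all its expanding layers placed first is asymptotically as likely to have a unique fixed point as one in which expanding and contracting layers alternate.

For identically distributed layers, with fixed $N$, $\sigma$ and $\kappa$, we can compare with the mean. Define

$$\sigma_m=\frac1{\mathbb E\chi_N}=\frac{\Gamma(N/2)}{\sqrt2\,\Gamma((N+1)/2)},\qquad \sigma_c=e^{-\mathbb E\log\chi_N}=\frac{e^{-\psi(N/2)/2}}{\sqrt2},$$

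$$A=\sum_{k=1}^N\big(\log\mathbb E[\sigma\chi_k]\big)^+,\qquad \Lambda=\sum_{k=1}^N\big(\mathbb E\log(\sigma\chi_k)\big)^+ .$$

Then $A>0$ exactly when $\sigma>\sigma_m$, and $\Lambda>0$ exactly when $\sigma>\sigma_c$. Jensen's inequality gives $\sigma_m<\sigma_c$. The quantity $\Lambda$ is the sum of the positive Lyapunov exponents [16], familiar from the entropy formula for random maps [13].

**Theorem 2.2.** *Let the layers be identically distributed, with fixed width $N$, gain $\sigma$ and admissible kernel $\kappa$.*

*(i) The ratio $\mathbb E\,\mathcal N/e^{AD}$ is bounded away from zero and infinity.*

*(ii) If $\sigma<\sigma_c$, then $\mathcal N=1$ with high probability.*

*(iii) If $\sigma=\sigma_c$, then for each $\varepsilon\in(0,\frac12)$ the events $\mathcal N=1$ and $D^{1/2-\varepsilon}\le\log\mathcal N\le D^{1/2+\varepsilon}$ each have probability tending to $1/2$.*

*(iv) If $\sigma>\sigma_c$, there is $\delta>0$ such that, for each $\varepsilon>0$, with high probability*

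$$\Lambda-\varepsilon\le D^{-1}\log\mathcal N\le A-\delta .$$

In particular, whenever the mean grows exponentially, it overestimates the typical count by an exponential factor.

The simplest case is $N=1$, a composition of stationary Gaussian functions on the line. Here $\sigma_m\approx1.253$ and $\sigma_c\approx1.887$, and

$$\mathbb P(\mathcal N=1)=\Phi\Big(\frac{\sqrt{8D}}{\pi}\log\frac{\sigma_c}{\sigma}\Big)+o(1).$$

At $\sigma=\sigma_c$ the mean is of order $(1.505\ldots)^D$, yet about half of all realisations have a single fixed point.

## 3 Asymptotic behaviour for deep systems

From now on $D$ is assumed large.

### Products of Gaussian matrices

Put $X_{s,t}=J_t\cdots J_{s+1}$, $X=X_{0,D}$ and $N_-=\min_dN_d$. For $1\le k\le N_-$ let

$$S^{(k)}_t=\log\big|X_{0,t}e_1\wedge\dots\wedge X_{0,t}e_k\big|,$$

and let $S^{(0)}_t=0$. By rotation invariance, the increments of $S^{(k)}$ are independent. The $d$-th is distributed as $\sum_{j=0}^{k-1}\log(\sigma_d\chi_{N_d-j})$ with independent terms [5, 16].

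We abbreviate $S_t=S^{(1)}_t=\xi_1+\dots+\xi_t$. The variable $S_D$ has mean $M$ and variance $V\asymp D$. Each $\xi_d$ has a log-concave density, hence so does $S_D$. Such a density is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. Therefore

$$\text{the densities of }S_D\text{ and }S_{D-1}\text{ are at most }CD^{-1/2}. \tag{3.1}$$

For $n\le D$, call $(J_1,\dots,J_n)$ *tame* if, for all $1\le k\le N_-$ and $0\le s<t\le n$,

$$\|J_t\|\le D,\qquad |S^{(k)}_t-S^{(k)}_{t-1}|\le6\log D,\qquad \|\wedge^kX_{s,t}\|\le D^6e^{S^{(k)}_t-S^{(k)}_s}.$$

Set $b=N_++22$.

**Lemma 3.1.** *The tuple $(J_1,\dots,J_n)$ is tame with high probability. If it is tame and $\|J'_d-J_d\|\le D^{-b}$ for $s<d\le t$, then $X'_{s,t}=J_t'\cdots J_{s+1}'$ satisfies*

$$\|\wedge^kX'_{s,t}-\wedge^kX_{s,t}\|\le D^{-2}e^{S^{(k)}_t-S^{(k)}_s},\qquad 1\le k\le N_-. \tag{3.2}$$

*Proof.* Condition on $J_1,\dots,J_s$. Then $e^{S_t^{(k)}-S_s^{(k)}}=|\wedge^kX_{s,t}\,\omega|$ for a fixed decomposable unit $k$-vector $\omega$. This is at least $\|\wedge^kX_{s,t}\|\,|\langle\omega,\omega^*\rangle|$, where $\omega^*$ is the wedge of the top $k$ right singular vectors.

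By rotation invariance, $|\langle\omega,\omega^*\rangle|$ is distributed as $|\det H'|/\sqrt{\det H^TH}$. Here $H$ is a standard Gaussian $N_s\times k$ matrix and $H'$ is its top square block. Since $|\det H'|$ is a product of independent $\chi$ variables, it has negative moments of every order below one. Hölder's inequality gives

$$\mathbb E\Big(\|\wedge^kX_{s,t}\|\,e^{-(S^{(k)}_t-S^{(k)}_s)}\Big)^{1/2}\le C. \tag{3.3}$$

Also $\mathbb E\exp(\frac12|S^{(k)}_t-S^{(k)}_{t-1}|)\le C$. So each of the $O(D^2)$ conditions for tameness fails with probability $O(D^{-3})$.

For the second claim, note that

$$\|\wedge^kJ_d'-\wedge^kJ_d\|\le k(D+1)^{k-1}D^{-b}\le D^{-16}e^{S_d^{(k)}-S_{d-1}^{(k)}}.$$

Expand the perturbed product. A term with $j$ error factors contains at most $j+1$ unperturbed stretches. After division by $e^{S^{(k)}_t-S^{(k)}_s}$, the norms of the terms with $j\ge1$ therefore sum to at most $D^6\big((1+D^{-10})^D-1\big)\le D^{-2}$. ∎

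Call $(J_1,\dots,J_D)$ *robust* if it is tame and

$$|\det(I-X)|\ge D^{-1}\max_{0\le k\le N_-}e^{S_D^{(k)}} .$$

**Lemma 3.2.** *Uniformly over deterministic $N_{D-1}\times N_0$ matrices $Y$,*

$$\mathbb E\,|\det(I-J_DY)|\asymp\max_{k\ge0}\|\wedge^kY\|. \tag{3.4}$$

*The tuple $(J_1,\dots,J_D)$ is robust with high probability. If it is robust and $\|J_d'-J_d\|\le D^{-b}$ for all $d$, then $1$ is not an eigenvalue of $J_D'\cdots J_1'$.*

*Proof.* Use the singular value decomposition of $Y$ and expand $P=\det(I-J_DY)$ in principal minors. Distinct minors are orthogonal in $L^2$, so

$$\mathbb EP^2=\sum_kk!\,\sigma_D^{2k}\,\|\wedge^kY\|_{\rm HS}^2 .$$

For a Gaussian polynomial of degree at most $N_+$, the Carbery–Wright inequality [4] states that $\mathbb P(|P|\le\eta\|P\|_2)\le C\eta^{1/N_+}$. This gives (3.4). Applied to $Y=X_{0,D-1}$, it also gives robustness with high probability, because $e^{S_D^{(k)}}\le\|J_D\|^k\|\wedge^kY\|$.

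Finally, $\det(I-X')=\sum_{k\le N_-}(-1)^k\operatorname{Tr}\wedge^kX'$. By (3.2), this differs from $\det(I-X)$ by at most $CD^{-2}\max_ke^{S_D^{(k)}}$, so it is non-zero. ∎

### Weighted counts of fixed points

Borell's inequality, applied on unit cubes, shows that

$$\Xi_d=\sup_x\frac{|f_d(x)|+\|\nabla f_d(x)\|+\|\nabla^2f_d(x)\|}{(1+|x|)^{1/2}}\quad\text{satisfies}\quad\mathbb P(\Xi_d>t)\le Ce^{-ct^2}. \tag{3.5}$$

Let $\Omega=\{\max_d\Xi_d\le D^{1/4}\}$. Let $B$ denote the closed ball of radius $D$ about the origin, in any of the spaces $\mathbb R^{N_d}$. On $\Omega$,

$$|f_d(x)|\le\tfrac12\max(|x|,D)\ \text{ for all }x,\qquad\|\nabla f_d\|,\ \|\nabla^2f_d\|\le D\ \text{ on }B. \tag{3.6}$$

So on $\Omega$ each layer maps $B$ into $B$, every orbit enters $B$, and all fixed points lie in $B$.

We use the Kac–Rice formula in the following form [1, Theorems 6.2 and 6.4, Proposition 6.5]. Let $Y$ be a $C^2$ Gaussian field from an open set $U\subset\mathbb R^j$ to $\mathbb R^j$, non-degenerate at each point. Let $W$ be a continuous field jointly Gaussian with $Y$. Then the zeros of $Y$ are almost surely non-degenerate, and

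$$\mathbb E\sum_{Y(x)=0}h(x,W(x))=\int_Up_{Y(x)}(0)\,\mathbb E\big[h(x,W(x))\,|\det\nabla Y(x)|\;\big|\;Y(x)=0\big]\,dx. \tag{3.7}$$

Both sides are integrals of $h$ against a measure, so the formula extends from continuous to Borel $h\ge0$.

Write $F_{s,t}=f_t\circ\dots\circ f_{s+1}$ and $x_d=F_{0,d}(x)$. Let $\mathbf J(x)=(\nabla f_d(x_{d-1}))_{d\le D}$. Conditioning on the first $D-1$ layers, (3.7) gives

$$\mathbb E\Big[\sum_{F(x)=x}h(x,\nabla f_D(x_{D-1}))\,\Big|\,f_1,\dots,f_{D-1}\Big]=\int\gamma_D(dx)\,\mathbb E_{J_D}\big[h(x,J_D)\,|\det(I-J_D\nabla F_{0,D-1}(x))|\big]. \tag{3.8}$$

As in the sum rule of Hannay and Ozorio de Almeida [9], give each fixed point the weight

$$w(x)=|\det(I-\nabla F(x))|^{-1},\qquad\text{and put}\qquad Z=\sum_{F(x)=x}w(x).$$

The weight cancels the determinant in (3.8). Along the orbit of a deterministic point the Jacobians are independent Ginibre matrices. Hence

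$$\mathbb E\sum_{F(x)=x}w(x)\,h(\mathbf J(x))=\mathbb E\,h(J_1,\dots,J_D). \tag{3.9}$$

Also $\mathbb E[Z\mid f_1,\dots,f_{D-1}]=1$. A cyclic relabelling of the layers leaves $Z$ unchanged, so $\mathbb E[Z\mid f_d]=1$ for every $d$. Consequently

$$\mathbb E[Z\,\mathbf 1_{\Omega^c}]\le\sum_d\mathbb P(\Xi_d>D^{1/4})=o(1). \tag{3.10}$$

The same cancellation occurs for pairs of fixed points. What remains is the distance chain of [6, 11], closed into a loop. Define

$$\varphi_d(y)=\tfrac12\log\big(2\kappa_d(0)-2\kappa_d(e^{2y}/2)\big),\qquad\rho_d(y)=y-\varphi_d(y).$$

With $r=e^{2y}/2$ we have $\varphi_d'=-r\kappa_d'(r)/(\kappa_d(0)-\kappa_d(r))$. Strict convexity of $\kappa_d$ gives $0<\varphi_d'<1$ and $\rho_d>0$.

As $r\to0$, we have $\rho_d\sim\kappa_d''(0)r/4$ and $-\log\varphi_d'\sim\kappa_d''(0)r/2$. As $r\to\infty$, we have $\rho_d\sim\frac12\log r$, while $\varphi_d'$ decays at least like a power of $r$ because $-r\kappa_d'(r)\le2\kappa_d(r/2)$. So there is $c>0$ with

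$$\varphi_d'(y)\le e^{-c\rho_d(y)},\qquad\rho_d(y)\ge c\min(e^{2y},1)\qquad\text{for all }y. \tag{3.11}$$

Distinct fixed points $x,x'$ have $x_d\ne x_d'$ for every $d$. We may therefore define their *separation*

$$\Delta(x,x')=\sum_{d=1}^D\rho_d\big(\log|x_{d-1}-x'_{d-1}|\big).$$

**Lemma 3.3.** *For Borel $h\ge0$, summing over ordered pairs of distinct fixed points,*

$$\mathbb E\sum_{x\ne x'}w(x)w(x')\,h(\Delta(x,x'))\le\mathbb E\,\frac{h(S_D)\,\mathbf 1\{S_D>0\}}{1-e^{-cS_D}} .$$

*Proof.* Take indices modulo $D$. Apply (3.7) to

$$Y=\big(x_d-f_d(x_{d-1}),\ x_d'-f_d(x'_{d-1})\big)_{d=1}^D$$

on the set where $x_d\ne x_d'$ for all $d$. At a zero, $|\det\nabla Y|=1/(w(x)w(x'))$. So the left-hand side is at most $\int h(\Delta)\,p_Y(0)$.

The midpoint and the difference of $f_d(x_{d-1})$ and $f_d(x_{d-1}')$ are independent. Their laws depend only on $y_{d-1}=\log|x_{d-1}-x_{d-1}'|$, and the difference has covariance $\sigma_d^2e^{2\varphi_d(y_{d-1})}I$. Integrate out the midpoints and the directions of the differences. With $q_d$ the density of $\xi_d$, we are left with

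$$\int_{\mathbb R^D}h\Big(\sum_d\rho_d(y_{d-1})\Big)\prod_dq_d\big(y_d-\varphi_d(y_{d-1})\big)\,dy .$$

Substitute $v_d=y_d-\varphi_d(y_{d-1})$. This map is injective: since $0<\varphi_d'<1$, a difference between two preimages would shrink strictly on going round the loop. Moreover $\sum_dv_d=\sum_d\rho_d(y_{d-1})>0$. By (3.11), the Jacobian determinant is

$$1-\prod_d\varphi_d'(y_{d-1})\ge1-e^{-c\sum_dv_d}.$$

The claim follows. ∎

For $K\ge1$, possibly depending on $D$, define the truncated count

$$Z_K=\mathbf 1_\Omega\sum_{F(x)=x}w(x)\,\mathbf 1\{\mathbf J(x)\text{ is robust and }w(x)\le1/K\}.$$

Note that $\mathcal N\ge KZ_K$.

**Proposition 3.4.** *Uniformly in $K$,*

$$\mathbb EZ_K\ge\mathbb P\big(\max_kS_D^{(k)}\ge\log(DK)\big)-o(1),\qquad\mathbb EZ_K^2\le\frac1K+\mathbb P(S_D>0)+o(1).$$

*Proof.* The first bound follows from (3.9), (3.10) and Lemma 3.2.

For the second, work on $\Omega$ and let $x\ne x'$ be fixed points with $|x_d-x_d'|\le D^{-b-1}$ for all $d$. Then $x_d-x_d'=J_d'(x_{d-1}-x_{d-1}')$, where $J_d'$ is the average of $\nabla f_d$ over the connecting segment. By (3.6), $J_d'$ is within $D^{-b}$ of $\nabla f_d(x_{d-1})$. The product $J'_D\cdots J'_1$ has eigenvalue $1$, so $\mathbf J(x)$ is not robust.

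By (3.11), every pair counted in $Z_K^2$ therefore has $\Delta\ge\eta:=cD^{-2b-2}$. The diagonal terms contribute at most $\mathbb EZ/K=1/K$. By Lemma 3.3 and (3.1), the other terms contribute at most

$$\mathbb P(S_D>0)+CD^{-1/2}\int_\eta^\infty\frac{ds}{e^{cs}-1}=\mathbb P(S_D>0)+O(D^{-1/2}\log D).\qquad∎$$

### Exponential growth rates

*Proof of Theorem 2.2(i).* Put $A_k=\sum_{j=0}^{k-1}\log\mathbb E[\sigma\chi_{N-j}]$, so that $A=\max_{0\le k\le N}A_k$. Let $e_I$ range over the coordinate $k$-vectors. Each $|\wedge^kX_{0,D-1}e_I|$ has mean $e^{A_k(D-1)}$. The norm $\|\wedge^kX_{0,D-1}\|$ lies between any one of these and their sum. Now apply (1.2) and (3.4). ∎

*Proof of Theorem 2.2(iv).* We may assume $\varepsilon<\Lambda$. Take $K=2e^{(\Lambda-\varepsilon)D}$. By the law of large numbers, $D^{-1}\max_kS_D^{(k)}\to\Lambda$. Proposition 3.4 then gives $Z_K\to1$ in $L^2$, so $\mathcal N\ge K/2$ with high probability.

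For the upper bound, (3.8) and (3.4) give

$$\mathbb E[\mathcal N\mid f_1,\dots,f_{D-1}]\le C+C\sum_{k\ge1}\sum_{|I|=k}\int\gamma(dx)\,|\wedge^k\nabla F_{0,D-1}(x)\,e_I| .$$

Average the right-hand side over the odd layers only. An odd layer sends the current point and $k$-vector to a point with law $\gamma$ and a $k$-vector with uniform direction, and stretches the latter by a factor of mean $e^{A_k}$. These three variables are independent of each other, of the earlier layers, and of the even layers. Each integral thus averages to

$$\prod_{d<D\text{ odd}}e^{A_k}\prod_{d<D\text{ even}}Y_k(f_d),\qquad Y_k(f)=\int\gamma(dx)\,\mathbb E_\omega|\wedge^k\nabla f(x)\,\omega| ,$$

where $\omega$ is a uniform decomposable unit $k$-vector.

We have $\mathbb EY_k=e^{A_k}$ and $Y_k(f)\le\int\|\nabla f\|^kd\gamma$. A centred Gaussian measure on $L^k(\gamma)$ charges every ball about zero, so $Y_k$ is not constant. Hence $\mathbb E\log Y_k<A_k$. The displayed product therefore has almost sure growth rate $\frac12(A_k+\mathbb E\log Y_k)<A$. Since also $A>0$, Markov's inequality, conditional on the even layers with $d<D$, completes the proof. ∎

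## 4 Summary and outlook

Under the standing assumptions, a deep layered system has a unique fixed point with asymptotically the same probability that its Ginibre product is a contraction. When uniqueness fails, the fixed points are typically very numerous and all unstable. For identically distributed layers, the Kac–Rice mean signals complexity throughout the interval $(\sigma_m,\sigma_c)$, where most realisations are globally stable.

This is consistent with the large-width picture of [10]. As $N\to\infty$,

$$\sqrt N\sigma_m=1+\frac1{4N}+O(N^{-2}),\qquad\sqrt N\sigma_c=1+\frac1{2N}+O(N^{-2}).$$

For $\sigma=\hat\sigma/\sqrt N$ with fixed $\hat\sigma>1$, a Riemann sum shows that both $\Lambda$ and $A$ equal $N\big(\log\hat\sigma+\frac12(\hat\sigma^{-2}-1)\big)+O(1)$. By Theorem 2.2(iv), the complexity found in [10] is therefore also the typical one if $D\to\infty$ first and $N\to\infty$ afterwards.

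Three questions remain open. First, we have bounded $D^{-1}\log\mathcal N$ above $\sigma_c$, but have not shown that it converges or decided whether its limit depends on $\kappa$. Second, at $\sigma_c$ we expect $D^{-1/2}\log\mathcal N$ to converge in law to the positive part of a centred Gaussian variable; we have proved only the exponent and the probability of uniqueness. Third, our estimates are not uniform in the width, so they do not give $\mathbb P(\mathcal N=1)$ when $D$ and $N$ are comparable.

## Appendix A. Proof of the main theorem

Proposition 3.4 supplies the fixed points in the second alternative of Theorem 2.1. The main remaining task is to prove uniqueness with probability at least $\mathbb P(S_D<0)-o(1)$.

As in the theory of synchronisation by noise [7], we combine a chance contraction of a large ball with linear stability afterwards. Here, however, the walk $S$ may have any drift profile. We must show that a lasting contraction occurs while $S$ is still close to its maximum.

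**A reference orbit.** Put $n=D-1$ and $z_0=F(0)$. Given $f_1,\dots,f_n$, the point $z_0$ has law $\gamma_D$. It is therefore independent of those layers. For $d\le n$ let $z_d=f_d(z_{d-1})$, and take $J_d=\nabla f_d(z_{d-1})$. These are independent Ginibre matrices, and we define $S_t$ and $\xi_d$ from them for $t,d\le n$.

Starting from $O_0=I$, define recursively

$$h_d(u)=f_d(z_{d-1}+O_{d-1}u)-z_d,\qquad G_d=O_d^Th_d .$$

Here $O_d$ is an orthogonal matrix, chosen as a measurable function of $h_d$, whose first column is the direction of $\nabla h_d(0)e_1$.

Given $z_0,f_1,\dots,f_{d-1}$, the map $h_d$ has the law of $f_d-f_d(0)$, by homogeneity and isotropy. Hence $G_1,\dots,G_n$ are independent. Writing $G_{s,t}=G_t\circ\dots\circ G_{s+1}$, we have

$$G_d(0)=0,\qquad\nabla G_d(0)e_1=e^{\xi_d}e_1,\qquad F_{s,t}(z_s+O_su)=z_t+O_tG_{s,t}(u).$$

Let $\Omega'$ be the event that $\Omega$ holds and $(J_1,\dots,J_n)$ is tame. It has high probability. Put $\beta=b+8$.

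**Lemma A.1.** *On $\Omega'$, let $t\le T\le n$, and let $x\in B$ satisfy*

$$|x-z_t|\le D^{-\beta}\exp\big(S_t-\max_{t\le u\le T}S_u\big).$$

*Then for $t\le u\le T$,*

$$\|\nabla F_{t,u}(x)\|\le D^7e^{S_u-S_t},\qquad|F_{t,u}(x)-z_u|\le D^7e^{S_u-S_t}|x-z_t| .$$

*Proof.* The set of such $x$ is convex and contains $z_t$. We induct on $u$ for all these $x$ at once. The second bound at earlier times keeps the orbit within $D^{-b-1}$ of the reference orbit. By (3.6), its Jacobians are then within $D^{-b}$ of the $J_d$. Lemma 3.1 gives the first bound at time $u$, and the mean value inequality gives the second. ∎

**The cost of a contraction.** The next lemma shows that contracting the whole ball is almost as likely as contracting one tangent vector. Put

$$r(s,t)=\sup_{|u|\le2D}|G_{s,t}(u)| .$$

**Lemma A.2.** *For each $\theta\in(0,1)$ there are integers $L,m\le C_\theta\log D$ such that, for $L+m\le t\le n$ and $y\ge0$,*

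$$\mathbb P(S_t-S_{t-L}\le-y)\le D^\theta\,\mathbb P\Big(\min_{t-L-m\le s\le t}r(s,t)\le D^{-\beta}e^{-y}\Big)+D^{-1}.$$

*Proof.* Call the left-hand side $p_0$. We may assume $p_0\ge1/D$. Let $j=\lceil\log D\rceil$ and $L=j\ell$, where the block length $\ell$ is a constant chosen in Step 2.

*Step 1: linearising the blocks.* For $\varepsilon\in(0,1]$ put

$$\zeta(s)=\log\sup_{|u|\le\varepsilon}\|\nabla G_{s,s+\ell}(u)\| .$$

Then $e^{\zeta(s)}\le\|X_{s,s+\ell}\|+\varepsilon Q$, where $Q=\sup_{|u|\le1}\|\nabla^2G_{s,s+\ell}(u)\|$. The chain rule and (3.5) give $\mathbb EQ^{1/2}\le C_\ell$. Also $\mathbb Ee^{-(S_{s+\ell}-S_s)/2}\le C_\ell$. By (3.3) and Cauchy–Schwarz, we can choose $\varepsilon=\varepsilon(\ell)$ so that

$$\mathbb E\exp\tfrac14\big(\zeta(s)-(S_{s+\ell}-S_s)\big)\le C_0,$$

with $C_0$ independent of $\ell$. Disjoint blocks are independent. Markov's inequality therefore gives a constant $a$, also independent of $\ell$, such that

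$$\mathbb P\Big(\sum_{i=1}^j\zeta(t-i\ell)>S_t-S_{t-L}+a\log D\Big)\le C_0^jD^{-a/4}\le D^{-3}. \tag{A.1}$$

*Step 2: shifting the walk.* Put $\eta=(a+\beta)/\ell$ and

$$p_1=\mathbb P(S_t-S_{t-L}\le-y-\eta L).$$

Write $\xi_d=\log(\sigma_d|v_d|)$ with standard Gaussian vectors $v_d$. Then $p_1$ is the probability of the event defining $p_0$ under the law $\mathbb Q$ in which each coordinate has variance $e^{2\eta}$. For one coordinate, $q\ge2$ and $\eta\le1$,

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^q=e^{(q-1)\eta}\big(q-(q-1)e^{-2\eta}\big)^{-1/2}\le e^{C_q\eta^2}.$$

Hölder's inequality and $p_0\ge 1/D$ give

$$p_1\ge p_0^{q/(q-1)}e^{-C_q'\eta^2L}\ge p_0\,D^{-1/(q-1)}\exp\big(-C_q'(a+\beta)^2j/\ell\big).$$

Choose first $q$ and then $\ell$ so large that $p_1\ge p_0D^{-\theta/3}$.

Since $\eta L\ge(a+\beta)\log D$, (A.1) shows that with probability at least $\frac12p_0D^{-\theta/3}$ there is an index $i\le j$ with

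$$\zeta(t-\ell)+\dots+\zeta(t-i\ell)\le-y-\beta\log D .$$

Take the first such index $i^*$, as in Pliss's lemma [17], and put $s^*=t-i^*\ell$. By minimality, all partial sums of these blocks, taken forwards from $s^*$, are negative. The $\varepsilon$-ball at time $s^*$ thus lies in the $\varepsilon$-ball after each block. At time $t$ it lies in the ball of radius $D^{-\beta}e^{-y}$. Note that the event $\{s^*=s\}$ depends only on the $G_d$ with $d>s$.

*Step 3: entering the small ball.* By (3.5) there is a constant $R\ge1$ such that, with probability at least $2^{-\theta/3}$,

$$|G_d(u)|\le\tfrac12\max(|u|,R)\quad\text{for all }u.$$

Put $m=\lceil\log_2(2D)\rceil+1$. Any $m-1$ consecutive layers of this kind map the $2D$-ball into the $R$-ball. One more layer maps the $R$-ball into the $\varepsilon$-ball with probability bounded below, since a centred Gaussian measure charges every neighbourhood of zero.

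Given $s^*$, the $m$ layers preceding it therefore map the $2D$-ball into the $\varepsilon$-ball with probability at least $c_\theta D^{-\theta/3}$. On that event $r(s^*-m,t)\le D^{-\beta}e^{-y}$. The total probability is at least $\frac12c_\theta\,p_0D^{-2\theta/3}\ge p_0D^{-\theta}$. ∎

**The size of the image.** Let $W_T=\max_{0\le u\le T}S_u-S_T$ be the distance of the walk below its running maximum.

**Proposition A.3.** *For each $\theta>0$, with high probability,*

$$\sup_{x\in B}|F_{0,T}(x)-z_T|\le\exp(-W_T+D^{\theta})\qquad\text{for all }T\le n.$$

*Proof.* It suffices to prove the bound with $D^{3\theta}$ in place of $D^\theta$, for small $\theta$. Take $L,m$ from Lemma A.2 and put $L'=L+m$.

Fix $T$, and let $y_t=\max_{t\le u\le T}S_u-S_t$. This is measurable with respect to $\mathcal H_t=\sigma(G_{t+1},\dots,G_n)$. Call a time $t\in[L',T]$

- a *descent* if $S_t-S_{t-L}\le-y_t$;
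- a *pinch* if $r(s,t)\le D^{-\beta}e^{-y_t}$ for some $s\in[t-L',t]$.

Both events are $\mathcal H_{t-L'}$-measurable. By Lemma A.2 and independence,

$$\mathbb P(t\text{ is a descent}\mid\mathcal H_t)\le D^\theta\,\mathbb P(t\text{ is a pinch}\mid\mathcal H_t)+D^{-1}.$$

Scan a progression $t_0,t_0-L',t_0-2L',\dots$ backwards in time. Summing the last inequality shows that the expected number of descents up to the first pinch is at most $D^\theta+1\le2D^\theta$. The same holds conditionally after any stopping time of the scan. By Markov's inequality and iteration, the probability of meeting $i\lceil4D^\theta\rceil$ descents without a pinch is at most $2^{-i}$.

Take $i=\lceil\log^2D\rceil$ and a union bound over $T$ and $t_0$. Splitting into residue classes modulo $L'$, we obtain with high probability, for every $T$:

$$\text{each subinterval of }[L',T]\text{ with at least }D^{2\theta}\text{ descents contains a pinch.} \tag{A.2}$$

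Now assume (A.2) and $\Omega'$. List the times $s\le T$ with $y_s=0$ as $s_0<\dots<s_J=T$. Then $S_{s_0}=\max_{u\le T}S_u$. By tameness,

$$S_{s_{i+1}}\ge S_{s_i+1}\ge S_{s_i}-6\log D .$$

Put $k=L'+\lceil D^{2\theta}\rceil$. If $J<k$, then $W_T\le6k\log D$, and the claim follows from the trivial bound $2D$.

If $J\ge k$, the times $s_i+L$ with $m\le i\le k-L$ are descents in $[L',s_k]$. By (A.2) there is a pinch $t\le s_k$. For every $s$, the set $F_{0,s}(B)$ lies within $2D$ of $z_s$. Hence $F_{0,t}(B)$ lies within $D^{-\beta}e^{-y_t}$ of $z_t$. Lemma A.1 now gives, for $x\in B$,

$$|F_{0,T}(x)-z_T|\le e^{S_T-S_t-y_t}\le e^{S_T-S_{s_k}}\le e^{-W_T+6k\log D}.$$

Since $6k\log D\le D^{3\theta}$, the proof is complete. ∎

**Uniqueness.** Let $\mathcal U$ be the event that $\Omega'$ holds, the bound of Proposition A.3 holds with $\theta=1/4$, and $S_n\le-2D^{1/4}$. Write $p=\mathbb P(S_D>0)$, where $S_D$ is the $D$-step walk of Section 3. By (3.1),

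$$\mathbb P(\mathcal U)=1-p+o(1). \tag{A.3}$$

Put $S^*=\max_{u\le n}S_u$. Recall that $z_0=F(0)$ and that $f_D$ is $D$-Lipschitz on $B$. On $\mathcal U$, every $x\in B$ satisfies

$$|F(x)-z_0|\le2D\exp(S_n-S^*+D^{1/4})\le D^{-\beta}e^{-S^*}.$$

So $F$ maps $B$ into the compact convex set

$$B'=\{x\in B:|x-z_0|\le D^{-\beta}e^{-S^*}\}.$$

On $B'$, Lemma A.1 with $t=0$ and $T=n$ gives $\|\nabla F\|\le D^8e^{S_n}\le1/D$. Thus $F$ is a contraction of $B'$. Every orbit enters $B$ and then $B'$. So on $\mathcal U$ there is exactly one fixed point, it attracts every orbit, and $Z=1+O(1/D)$.

**Non-uniqueness.** Take $K=2\exp(D^{1/2-\varepsilon})$. Proposition 3.4 and (3.1) give

$$\mathbb EZ_K\ge p-o(1),\qquad\mathbb EZ_K^2\le p+o(1).$$

On $\mathcal U$ the only fixed point has weight close to one, so $Z_K=0$. With (A.3), this yields

$$\mathbb E(Z_K-\mathbf 1_{\mathcal U^c})^2=\mathbb EZ_K^2-2\,\mathbb EZ_K+\mathbb P(\mathcal U^c)=o(1).$$

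Apart from an event of probability $o(1)$, we therefore have $Z_K\ge\frac12$ on $\mathcal U^c$, and hence $\mathcal N\ge\exp(D^{1/2-\varepsilon})$.

The variable $Z-Z_K-Z\mathbf 1_{\mathcal U}$ is non-negative. Its mean is at most $1-p-(1-p)+o(1)=o(1)$. On $\mathcal U^c$, a fixed point with spectral radius at most one would contribute at least $2^{-N_+}$ to it. So the probability that $\mathcal U^c$ holds and such a point exists is $o(1)$. This proves the dichotomy, and with it $\mathbb P(\mathcal N=1)=1-p+o(1)$.

Finally, $e^{S_D}\le\|X\|\le D^6e^{S_D}$ for tame tuples. So (3.1) gives $\mathbb P(\|X\|<1)=1-p+o(1)$. The Berry–Esseen theorem gives $1-p=\Phi(-M/\sqrt V)+o(1)$. This proves Theorem 2.1. ∎

**The critical case.** For identically distributed layers, $M=D\log(\sigma/\sigma_c)$. Theorem 2.1 therefore gives Theorem 2.2(ii), and all of (iii) except the upper bound on $\log\mathcal N$. We now prove that bound.

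Let $\sigma=\sigma_c$, so that $\mathbb E\xi_d=0$. Put $\theta=\varepsilon/3$, $y=2D^\theta$ and $\mathcal T=\{t<n:W_t\le y\}$.

Let $H$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and has $H''=\mathbf 1_{(0,y+1)}$. Since $W_{t+1}=(W_t-\xi_{t+1})^+$, we have $H(W_{t+1})=H(W_t-\xi_{t+1})$. By convexity,

$$\mathbb E[H(W_{t+1})-H(W_t)\mid W_t]\ge\tfrac12\,\mathbb P(\xi_1\le-1)\,\mathbf 1\{W_t\le y\}.$$

Summing over $t$ and using Doob's inequality gives

$$\mathbb E|\mathcal T|\le C(y+1)\,\mathbb EW_n\le CD^{1/2+\theta}.$$

Assume $\Omega'$ and the bound of Proposition A.3, and let $x\in B$. For $t\notin\mathcal T$ we have $|x_t-z_t|\le e^{-D^\theta}$, so $\nabla f_{t+1}(x_t)$ is within $D^{-b}$ of $J_{t+1}$. For $t\in\mathcal T$ we have $\|\nabla f_{t+1}(x_t)\|\le D\le D^7e^{\xi_{t+1}}$. Applying Lemma 3.1 on each of the at most $|\mathcal T|+1$ stretches outside $\mathcal T$, we obtain with high probability

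$$\mathcal L:=\sup_{x\in B}\|\nabla F_{0,n}(x)\|\le D^{7(2|\mathcal T|+1)}e^{S_n}\le\exp(D^{1/2+2\theta}).$$

The variable $\mathcal L$ depends only on $f_1,\dots,f_n$. Given these layers, (3.8) and (3.4) bound the mean number of fixed points in $B$ by $C(1+\mathcal L)^N$. On $\Omega$ there are no other fixed points. Markov's inequality gives $\log\mathcal N\le D^{1/2+\varepsilon}$ with high probability, which completes the proof of Theorem 2.2. ∎

## References

[1] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[2] L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin and S. Sodin, Randomly initialized autoencoders: fixed points and edge-of-chaos, arXiv:2608.14638.

[3] A. Caesar, Finite-width shift of the edge of chaos in deep neural networks, arXiv:2611.06582.

[4] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001) 233.

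[5] J. E. Cohen and C. M. Newman, The stability of large random matrices and their products, *Ann. Probab.* 12 (1984) 283.

[6] M. M. Dunlop, M. A. Girolami, A. M. Stuart and A. L. Teckentrup, How deep are deep Gaussian processes?, *J. Mach. Learn. Res.* 19 (2018), arXiv:1711.11280.

[7] F. Flandoli, B. Gess and M. Scheutzow, Synchronization by noise, *Probab. Theory Relat. Fields* 168 (2017) 511.

[8] Y. V. Fyodorov and B. A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition, *Proc. Natl. Acad. Sci. USA* 113 (2016) 6827.

[9] J. H. Hannay and A. M. Ozorio de Almeida, Periodic orbits and a correlation function for the semiclassical density of states, *J. Phys. A* 17 (1984) 3429.

[10] J. R. Ipsen and P. J. Forrester, Kac–Rice fixed point analysis for single- and multi-layered complex systems, arXiv:1807.05790.

[11] M. Kozdoba and S. Mannor, How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs, arXiv:2606.08218.

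[12] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.

[13] F. Ledrappier and L.-S. Young, Entropy formula for random transformations, *Probab. Theory Relat. Fields* 80 (1988) 217.

[14] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Struct. Algorithms* 30 (2007) 307.

[15] R. M. May, Will a large complex system be stable?, *Nature* 238 (1972) 413.

[16] C. M. Newman, The distribution of Lyapunov exponents: exact results for random matrices, *Commun. Math. Phys.* 103 (1986) 121.

[17] V. A. Pliss, On a conjecture of Smale, *Differ. Uravn.* 8 (1972) 268.

[18] G. Wainrib and J. Touboul, Topological and dynamical complexity of random neural networks, *Phys. Rev. Lett.* 110 (2013) 118101.
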